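# A Chaining Approach to Maximum Score Search: VC Dimension Decides When Preprocessing Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms solve Maximum Inner Product Search to additive error $\epsilon$ without preprocessing, and they apply to every score that averages a function $f$ over the coordinates. Their query time is linear in the number $n$ of vectors. We determine when preprocessing can remove this dependence. If $f$ has VC dimension $d$, then for every $\rho>0$ we build an index with query time $O(n^\rho\epsilon^{-2}\log n)$. Its size is $n^{O(d/\epsilon^2+(d/\epsilon)\log(1/\rho))}$ times the size of the query alphabet. No metric or embedding is assumed. If a finite-valued $f$ has infinite VC dimension, then polynomial preprocessing with query time $n^{1-\Omega(1)}$ would refute the Strong Exponential Time Hypothesis (SETH). For data-dependent search trees, we prove unconditionally that $d/\epsilon^2$ is the right exponent for every Boolean $f$. The second term is also necessary in the worst case, up to a factor $\log\log(1/\rho)$.

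## 1 Introduction

Maximum Inner Product Search (MIPS) belongs to a large family of retrieval problems in which a query is compared with stored vectors one coordinate at a time. Fix a function $f:X\times Y\to[0,1]$ and a finite query alphabet $\Sigma\subseteq Y$. Given vectors $v_1,\dots,v_n\in X^N$ and a query $q\in\Sigma^N$, define

$$p_i=\frac1N\sum_{j=1}^N f\big(v_i^{(j)},q^{(j)}\big),\qquad p^*=\max_i p_i .$$

*Maximum Score Search* (MSS) asks for an $\epsilon$-optimal index, that is, one with $p_i\ge p^*-\epsilon$.

MIPS is the case $f(x,y)=(1+xy)/2$ on $[-1,1]$. If $y$ is an interval and $f$ tests membership, MSS asks for the record that meets the most range conditions. Intervals can be replaced by halfplanes, neighborhoods in a graph, or the rows of any compatibility table. In these examples $|\Sigma|$ can easily be polynomial in $n$.

**Motivation I: Linear Query Time.** Liu, Wu and Mozafari (2019) cast MIPS as best arm identification and observed that the same approach handles an arbitrary $f$. They identified the linear dependence on $n$ as a drawback and suggested preprocessing as the remedy. Sublinear indexes, however, have been designed for particular scores. We ask which functions $f$ admit one.

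**Motivation II: The Price of a Guarantee.** A bandit user chooses $\epsilon$ and pays nothing in advance. To decide whether an index is worthwhile, the user needs to know how much preprocessing a given error and query time require.

**Table 1.** Methods for MSS with constant success probability. The dimension $d$ is defined in Section 3.

| Method | Scores covered | Preprocessing time | Query time |
|---|---|---|---|
| ChainIndex (this paper) | dimension $d$ | $\lvert\Sigma\rvert\, n^{O(d/\epsilon^2+(d/\epsilon)\log(1/\rho))}$ | $O(n^\rho\epsilon^{-2}\log n)$ |
| Median Elimination | all | $0$ | $O(n/\epsilon^2)$ |
| Hashing on sampled coordinates | bounded Euclidean inner products | $n^{O(1/\epsilon^2)}$ | $n^{o(1)}$ |
| Lookup table on sampled coordinates | dimension $d$ | $\lvert\Sigma\rvert\, n^{O(\epsilon^{-2}\min\{\log\lvert\Sigma\rvert,\ d\log n\})}$ | $O(\epsilon^{-2}\log n)$ |

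**Our Approach.** Exponential weights finds a good arm from $O(\epsilon^{-2}\log n)$ random coordinates. We precompute its run for all queries at once. Done exactly, this gives a tree of quasi-polynomial size, because one coordinate can produce about $n^d$ different reward vectors.

We therefore approximate each reward vector by a chain of increasingly fine nets, measured against the current weights, and update with one random link of the chain. Coarse links have few possible values. Fine links have many, but they occur so rarely that the query can try both using and skipping each one. One of the resulting paths uses a fine link exactly when it favors the best arm. On that path, the cost of fine links is paid for by the growth of the best arm's weight, which is bounded. Hence only inexpensive paths need to be stored.

Our contributions are as follows.

- We give an index for every $f$ of finite dimension, with an exponent independent of $N$ and of the alphabets (Theorem 1). It also yields an algorithm that needs no initial preprocessing, matches the bandit on the first query, and becomes polynomially faster as queries accumulate (Corollary 1).
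- We prove a dichotomy. Assuming SETH, a finite-valued $f$ admits polynomial preprocessing with truly sublinear query time if and only if its dimension is finite (Theorem 2).
- For search trees with any fixed query exponent in $(0,1)$, we show that the optimal size is $n^{\Theta(d/\epsilon^2)}$ for *every* Boolean $f$ of dimension $d\ge2$. We also show that our dependence on $\rho$ is nearly optimal (Theorem 3).

## 2 Related Work

### 2.1 Existing Approaches to Similarity Search

Median Elimination (Even-Dar, Mannor and Mansour 2002) finds an $\epsilon$-optimal arm among $K$ arms, with probability $1-\delta$, in time $O(K\epsilon^{-2}\log(1/\delta))$. Liu et al. (2019) adapt it to finite reward lists, and Tiwari et al. (2024) give gap-dependent bounds for MIPS. These methods examine every vector.

Indexes for MIPS usually reduce to Euclidean near neighbor search (Shrivastava and Li 2014). There, size $n^{O(1/\epsilon^2)}$ suffices for fast queries (Kushilevitz, Ostrovsky and Rabani 2000), and sharp hashing trade-offs are known (Andoni et al. 2017). We do not improve the Euclidean bounds. They do not transfer to general $f$: even the comparison $x\le y$ has no Euclidean embedding with a margin independent of the alphabet (Forster et al. 2003).

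The constructions closest to ours in spirit are Indyk's (2001) trees for $\ell_\infty$ and the framework of Andoni, Jiang and Weinstein (2025), which builds data structures from communication protocols for product distributions. Kremer, Nisan and Ron (1999) showed that VC dimension governs one-way communication under such distributions. To our knowledge, no polynomial-size sublinear index was known for general $f$ of finite VC dimension.

### 2.2 Existing Lower Bounds

Abboud, Rubinstein and Williams (2017) and Rubinstein (2018) derive hardness of approximate search from Merlin–Arthur protocols. The hardness half of Theorem 2 is a direct application of their method.

Andoni, Indyk and Pătraşcu (2006) showed that the Euclidean exponent $1/\epsilon^2$ is necessary for a constant number of probes. Our Lemma 3 combines the hypercontractive argument of Andoni et al. (2017) and Ahle and Knudsen (2020) with a restriction on description length, as in Andoni and Razenshteyn (2016). Pestov (2012) uses VC theory differently, to limit indexes whose *tests* have small dimension.

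### 2.3 Tools from Learning and Sampling

We use exponential weights (Freund and Schapire 1997), chaining (Dudley 1978), and randomized multilevel estimation (Rhee and Glynn 2015). The construction for Theorem 3(b) uses secret sharing by lines (Shamir 1979).

## 3 The Dimension of a Score

The **dimension** of $f$ is the supremum, over $\theta\in[0,1)$, of the VC dimension of the family

$$\big\{\{x\in X: f(x,y)>\theta\} : y\in Y\big\}.$$

For Boolean $f$, this is the usual VC dimension. It is at most $2$ for products and intervals, and it is $3$ for halfplanes.

A **pull** is a uniformly random pair $\omega=(j,\theta)\in[N]\times[0,1)$. Its **reward set** for a symbol $y$ is

$$R_\omega(y)=\{i\in[n]: f(v_i^{(j)},y)>\theta\}.$$

Thus $\mathbb P[i\in R_\omega(q^{(j)})]=p_i$. If $f$ has dimension at most $d$, the reward sets of any one pull form a family of VC dimension at most $d$. The algorithm uses only these two facts, so each coordinate may have its own function $f$.

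We charge unit time for evaluating $f$, for arithmetic (including exponentials), and for random draws. Queries are chosen independently of the index's randomness. Throughout, $n\ge2$ and $d\ge1$.

## 4 ChainIndex: An Algorithm for Solving MSS

We first construct the chains and then present the algorithm. All proofs are in Appendix A.

### 4.1 A Packing Bound for Reward Sets

**Fact 1 (Haussler 1995).** *Let $\mathcal R$ be a family of subsets of $[n]$ with VC dimension at most $d$, let $\mu$ be a probability distribution on $[n]$, and let $0<r\le1$. A subfamily whose distinct members satisfy $\mu(R\triangle R')>r$ has at most $e(d+1)(2e/r)^d$ members.*

Fix a pull $\omega$ and positive weights $w$ on $[n]$, and let $\mu$ be the normalized weights. For a vector $z$, write $\mu(z)=\sum_i\mu(i)z(i)$. Set

$$r_\ell=\exp(4-2^{\ell+2}),\qquad \ell\ge0 .$$

For each $\ell\ge1$, scan $\Sigma$ in a fixed order and greedily select a maximal family of reward sets with pairwise $\mu$-distance greater than $r_\ell$. Let $C_\ell(y)$ be the first selected set within distance $r_\ell$ of $R_\omega(y)$. Put $C_0(y)=\emptyset$, which is within distance $r_0=1$. The **links** of $y$ are the vectors

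$$\Delta_\ell(y)=\mathbf 1_{C_\ell(y)}-\mathbf 1_{C_{\ell-1}(y)}\in\{-1,0,1\}^n .$$

**Lemma 1.** *For every pull and all positive weights:*

1. *Each $y$ has finitely many nonzero links, and they sum to $\mathbf 1_{R_\omega(y)}$.*
2. *$\mu(|\Delta_\ell(y)|)\le 2r_{\ell-1}$.*
3. *As $y$ varies, $\Delta_\ell(y)$ takes at most $\exp(8d\,2^\ell)$ values.*

### 4.2 The ChainIndex Algorithm

Given $\epsilon,\rho\in(0,1)$, set

$$\eta=\frac{\epsilon}{10^4},\qquad m=\Big\lceil\frac{\ln n}{\eta^2}\Big\rceil,\qquad L=\Big\lceil\log_2\frac{400}{\eta\rho}\Big\rceil,\qquad B=100\,m(2+\eta L).$$

For $\ell\ge1$, let $\lambda_\ell=4^{-\ell}+\eta2^{-\ell}$. These numbers sum to less than $1$.

**Algorithm 1: ChainIndex**

*Preprocessing.*

1. For $t=1,\dots,m$, independently draw a pull $\omega_t=(j_t,\theta_t)$ and a level $\ell_t$. The level equals $\ell\ge1$ with probability $\lambda_\ell$, and equals $0$ otherwise. Call step $t$ **idle** if $\ell_t=0$, **coarse** if $1\le\ell_t\le L$, and **fine** if $\ell_t>L$.
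2. If more than $\rho\ln n$ steps are fine, give up and answer all queries arbitrarily.
3. Draw $\tau$ uniformly from $[m]$. Create a root with weights $w\equiv1$ and cost $0$.
4. For $t=1,\dots,\tau-1$, process each node at depth $t-1$. Let $w$ be its weights and $c$ its cost.
   - If step $t$ is idle or fine, create a **skip child** with the same weights and cost.
   - If step $t$ is coarse or fine and $c+2^{\ell_t}\le B$, compute $\Delta_{\ell_t}(y)$ from $\omega_t$ and $w$ for every $y\in\Sigma$. For each distinct value $\Delta$, create a child with cost $c+2^{\ell_t}$ and weights $w(i)\exp(\eta\Delta(i)/\lambda_{\ell_t})$. Store a table that maps each $y$ to its child.
5. At each node of depth $\tau-1$, store one index drawn with probability proportional to that node's weights.

*Query.*

6. Start at the root. From each node reached at depth $t-1$, move to its skip child and to the child assigned to $q^{(j_t)}$, whichever exist.
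7. Run Median Elimination on the stored indices that are reached, with error $\epsilon/2$ and confidence $0.99$.

For the analysis, fix a query $q$ and an optimal index $i^*$. The **guided path** performs all $m$ steps and ignores the budget $B$. It takes every coarse update. It takes a fine update exactly when the link equals $+1$ at $i^*$. Let $\mu_t$ be its normalized weights before step $t$.

The algorithm does not know $i^*$. However, it tries both choices at every fine step, so it follows the guided path as long as that path stays within budget.

**Lemma 2.** *The guided path satisfies*

$$\frac1m\sum_{t=1}^m\mathbb E\,\mu_t(p)\ \ge\ p^*-102\eta,$$

*where $p=(p_1,\dots,p_n)$. Its expected total cost is at most $m(2+\eta L)$.*

This gives our main result.

**Theorem 1.** *Let $f$ have dimension at most $d$, and let $\epsilon,\rho\in(0,1)$. For each query, ChainIndex returns an $\epsilon$-optimal index with probability at least $0.9$, in time $O(n^\rho\epsilon^{-2}\log n)$. Its preprocessing time and size are at most*

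$$|\Sigma|\cdot n^{O\left(d/\epsilon^2+(d/\epsilon)\log(1/\rho)\right)} .$$

*All implied constants are absolute.*

The parameter $\rho$ may depend on $n$. Taking $\rho$ of order $1/\log n$ gives query time $O(\epsilon^{-2}\log n)$, with exponent $O(d/\epsilon^2+(d/\epsilon)\log\log n)$.

At the other end of the trade-off, preprocessing can be nearly linear or can be deferred altogether.

**Corollary 1.** *There is a number $\sigma=O(d/\epsilon^2)$, with $\sigma\ge1$, for which the following hold. In both cases, each answer is $\epsilon$-optimal with probability at least $0.9$.*

1. *For every integer $2\le g\le n$, preprocessing time $O(|\Sigma|\,n\,g^{\sigma-1})$ gives query time $O(n\epsilon^{-2}g^{-1/3})$.*
2. *With no initial preprocessing, $M$ queries can be answered online in total time $O(Mn\epsilon^{-2}G^{-1/3})$, where $G=\min\{n,(1+M/|\Sigma|)^{1/\sigma}\}$.*

Theorem 1 also gives a new guarantee for MIPS itself. Euclidean reductions have error $\epsilon\|q\|_2\max_i\|v_i\|_2$. For sparse queries, this can exceed the error below by a factor of order $\sqrt N$.

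**Corollary 2.** *Let $v_1,\dots,v_n\in\{0,1\}^N$, and suppose the $N$ sets $\{i:v_i^{(j)}=1\}$ have VC dimension at most $d$. After preprocessing time $N\cdot n^{O(d/\epsilon^2+(d/\epsilon)\log(1/\rho))}$, MIPS for any $q\in\mathbb R^N$ can be solved to additive error $\epsilon\|q\|_1$, with probability at least $0.8$, in time $O(\mathrm{nnz}(q)+n^\rho\epsilon^{-2}\log n)$.*

**Remark 1.** The alphabet is used only to list the reward sets of a pull and to map a symbol to its set. Suppose $f$ is a fixed semialgebraic predicate, such as membership in an interval, disk or halfplane. Both tasks then amount to point location among $O(n)$ algebraic surfaces of constant degree in constant dimension. This takes $O(\log n)$ time after polynomial preprocessing (Chazelle and Sharir 1990). Theorem 1 therefore holds for arbitrary real queries, with $|\Sigma|$ replaced by $n^{O(1)}$ and an extra factor $\log n$ in the query time.

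## 5 Lower Bounds

### 5.1 Arbitrary Data Structures

Call $f$ **indexable** if, for every $\epsilon>0$, there are $C,\gamma>0$ with the following property. For every finite $\Sigma\subseteq Y$, MSS can be solved with success probability $2/3$, preprocessing time $O((nN|\Sigma|)^C)$, and query time $O(n^{1-\gamma}(N|\Sigma|)^C)$.

In the *disjoint set query* problem, one stores $n$ subsets of a universe of size $c\log n$. A query is another subset, and the task is to decide whether some stored set is disjoint from it. This is a standard form of exact partial match.

**Theorem 2.** *Let $f$ take finitely many values.*

1. *If $f$ has finite dimension, then it is indexable.*
2. *If $f$ has infinite dimension and is indexable, then there are $C',\gamma'>0$ such that, for every $c$, disjoint set queries can be answered in time $O_c(n^{1-\gamma'})$ after preprocessing time $O_c(n^{C'})$. In particular, SETH fails for randomized algorithms.*

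### 5.2 Search Trees

Fix $f$ and $\Sigma$, let $N=\lceil\ln^2n\rceil$, and let $n\to\infty$. A **search tree scheme** builds a rooted tree from the data and random coins. Each node $z$ has a set $A_z\subseteq\Sigma^N$ of queries that visit it. Every query visits the root, and a child's set is contained in its parent's set. For some $h=n^{o(1)}$, we require that:

- each node has at most $h$ children and lists at most $h$ indices;
- each $A_z$ belongs to a family $\mathcal A$ of at most $2^h$ sets, chosen independently of the data.

The choice of sets from $\mathcal A$ may depend arbitrarily on the data. The scheme has **exponents** $(\sigma,\rho)$ if the tree has at most $n^{\sigma+o(1)}$ nodes and each query visits at most $n^{\rho+o(1)}$ nodes. For every dataset and query, some visited node must list an $\epsilon$-optimal index with probability at least $1/2$.

ChainIndex is such a scheme, with $h=|\Sigma|N+1$, because each of its sets $A_z$ is a product of subsets of $\Sigma$.

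**Lemma 3.** *Let $P$ be a distribution with full support on $X_0\times\Sigma$, where $X_0\subseteq X$ is finite. Suppose its marginals $P_X,P_Y$ satisfy $\mathbb E_Pf-\mathbb E_{P_X\otimes P_Y}f>\epsilon$. For a distribution $Q$ on $\Sigma$, put*

$$\phi_Q(x)=\sum_yQ(y)\frac{P(x\mid y)}{P_X(x)} .$$

*Suppose that $\alpha>1$ and $\kappa>0$ satisfy*

$$\ln\mathbb E_{P_X}\phi_Q^\alpha\le(\alpha-1)\,\kappa\,\mathrm{KL}(Q\|P_Y)\quad\text{for every }Q.\tag{1}$$

*Then every scheme with exponents $(\sigma,\rho)$ has $\sigma\ge(1-\rho/a)/\kappa$, where $a=1-1/\alpha$.*

Two choices of $P$ account for the two terms in Theorem 1.

**Theorem 3.** *Let $d\ge2$.*

*(a) Let $f$ be any Boolean function of dimension at least $d$. For $0<\epsilon\le1/4$ and $0\le\rho<1$, there is a finite $\Sigma$ on which every scheme with exponents $(\sigma,\rho)$ has $\sigma\ge c_\rho\,d/\epsilon^2$. Here $c_\rho>0$ depends only on $\rho$.*

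*(b) There is a Boolean $f$ of dimension at most $d$ with the following property. For $0<\epsilon\le1/4$ and $0<\rho\le1/324$, there is a finite $\Sigma$ on which every scheme with exponents $(\sigma,\rho)$ has*

$$\sigma=\Omega\Big(\frac d\epsilon\cdot\frac{\log(1/\rho)}{\log\log(1/\rho)}\Big).$$

Part (a) makes the Boolean dichotomy unconditional for search trees. Part (b) shows that, even in dimension two, query time $n^{o(1)}$ cannot be achieved by search trees whose size exponent is independent of the alphabet.

## 6 Conclusion

For finite-valued coordinate scores, and assuming SETH, preprocessing can polynomially improve on the bandit's linear query time at every accuracy exactly when the VC dimension is finite. For Boolean scores and search trees, the optimal size exponent is $\Theta(d/\epsilon^2)$ at each fixed query exponent.

Two limitations remain. Real-valued scores of infinite dimension are not classified when they shatter large sets only with vanishing margin. Also, the quantitative lower bounds concern search trees. They do not cover indexes that store their lists implicitly, such as that of McCauley (2024).

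## References

- Abboud, A.; Rubinstein, A.; and Williams, R. 2017. Distributed PCP theorems for hardness of approximation in P. *FOCS*.
- Ahle, T. D., and Knudsen, J. B. T. 2020. Subsets and supermajorities: Optimal hashing-based set similarity search. *FOCS*.
- Andoni, A.; Indyk, P.; and Pătraşcu, M. 2006. On the optimality of the dimensionality reduction method. *FOCS*.
- Andoni, A.; Jiang, S.; and Weinstein, O. 2025. A framework for building data structures from communication protocols. *STOC*.
- Andoni, A.; Laarhoven, T.; Razenshteyn, I.; and Waingarten, E. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- Andoni, A., and Razenshteyn, I. 2016. Tight lower bounds for data-dependent locality-sensitive hashing. *SoCG*.
- Chazelle, B., and Sharir, M. 1990. An algorithm for generalized point location and its applications. *J. Symbolic Computation*.
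- Dudley, R. M. 1978. Central limit theorems for empirical measures. *Annals of Probability*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2002. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
- Forster, J.; Schmitt, N.; Simon, H. U.; and Suttorp, T. 2003. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*.
- Freund, Y., and Schapire, R. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- Indyk, P. 2001. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*.
- Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity*.
- Kushilevitz, E.; Ostrovsky, R.; and Rabani, Y. 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Computing*.
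- Liu, R.; Wu, T.; and Mozafari, B. 2019. A bandit approach to maximum inner product search. *AAAI*.
- McCauley, S. 2024. Improved space-efficient approximate nearest neighbor search using function inversion. arXiv:2407.02468.
- Nair, C. 2014. Equivalent formulations of hypercontractivity using information measures. *International Zurich Seminar*.
- Pestov, V. 2012. Indexability, concentration, and VC theory. *J. Discrete Algorithms*.
- Rhee, C.-H., and Glynn, P. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Rubinstein, A. 2018. Hardness of approximate nearest neighbor search. *STOC*.
- Shamir, A. 1979. How to share a secret. *CACM*.
- Shrivastava, A., and Li, P. 2014. Asymmetric LSH for sublinear time maximum inner product search. *NIPS*.
- Tiwari, M., et al. 2024. Faster maximum inner product search in high dimensions. *ICML*.
- Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *TCS*.

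## A. Detailed Proofs

### Proof of Lemma 1

Once $r_\ell<\min_i\mu(i)$, we have $C_\ell(y)=R_\omega(y)$. Telescoping gives part 1. The triangle inequality gives $\mu(|\Delta_\ell(y)|)\le r_\ell+r_{\ell-1}$, and hence part 2.

Since $e(d+1)\le(2e)^d$ and $4e^2\le e^4$, Fact 1 bounds the number of sets selected at level $\ell$ by $(e^4/r_\ell)^d=\exp(4d\,2^\ell)$. A link is determined by one set at level $\ell$ and one at level $\ell-1$. This gives part 3. ∎

### Proof of Lemma 2

Let $w_t$ be the weights on the guided path before step $t$, and let $W_t=\sum_iw_t(i)$. Write $w_{t+1}(i)=w_t(i)e^{\eta z_t(i)}$. Thus $z_t=\Delta_{\ell_t}/\lambda_{\ell_t}$ if the update is taken, and $z_t=0$ otherwise.

Condition on the first $t-1$ steps and on $\omega_t$. This fixes the reward set $R_t=R_{\omega_t}(q^{(j_t)})$ and its entire chain. Let $\mathbb E_t$ denote expectation over the remaining choice of $\ell_t$.

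*The weight of $i^*$.* A fine link is used exactly when it is positive at $i^*$. By Lemma 1,

$$\mathbb E_t\,z_t(i^*)=\sum_{\ell\le L}\Delta_\ell(i^*)+\sum_{\ell>L}\max\{\Delta_\ell(i^*),0\}\ \ge\ \mathbf 1_{R_t}(i^*).$$

Therefore

$$\mathbb E\ln w_{m+1}(i^*)\ge\eta m p^*.\tag{2}$$

*The total weight.* The inequalities $\ln x\le x-1$ and $e^u-1\le u+u^2e^{|u|}$ give

$$\ln\frac{W_{t+1}}{W_t}\le\eta\,\mu_t(z_t)+\eta^2\mu_t\big(z_t^2e^{\eta|z_t|}\big).\tag{3}$$

We have $1/\lambda_\ell\le4^\ell$ and $\eta/\lambda_\ell\le2^\ell$. Part 2 of Lemma 1 then yields

$$\mathbb E_t\,\mu_t\big(z_t^2e^{\eta|z_t|}\big)\le\sum_{\ell\ge1}2r_{\ell-1}4^\ell e^{2^\ell}=2e^4\sum_{\ell\ge1}4^\ell e^{-2^\ell}<100 .$$

In the first term of (3), the coarse links telescope to $\mathbf 1_{C_L}$. Hence

$$\mathbb E_t\,\mu_t(z_t)\le\mu_t(C_L)+\sum_{\ell>L}2r_{\ell-1}\le\mu_t(R_t)+5r_L\le\mu_t(R_t)+\eta .$$

Here we used $r_{\ell+1}\le r_\ell/2$ and $r_L\le e^{4-4/\eta}$.

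Since $\omega_t$ is independent of $\mu_t$, we have $\mathbb E\,\mu_t(R_t)=\mathbb E\,\mu_t(p)$. Summing (3) and using $\ln W_1=\ln n\le\eta^2m$, we obtain

$$\mathbb E\ln W_{m+1}\le\eta\sum_{t=1}^m\mathbb E\,\mu_t(p)+102\eta^2m.\tag{4}$$

As $w_{m+1}(i^*)\le W_{m+1}$, inequalities (2) and (4) prove the first claim.

*The cost.* The expected cost of the coarse steps is

$$m\sum_{\ell\le L}\lambda_\ell2^\ell\le m(1+\eta L).$$

Write $\ln w_{m+1}(i^*)=U+V$, where $U$ comes from coarse steps and $V$ from fine steps. The conditional expected contribution of step $t$ to $U$ is $\eta\mathbf 1_{C_L}(i^*)\ge0$. So (4) gives

$$\mathbb EV\le\mathbb E\ln W_{m+1}\le(\eta+102\eta^2)m\le m/2 .$$

For $\ell>L$, we have $\lambda_\ell\le2\eta2^{-\ell}$. Each fine update that is taken therefore adds $\eta/\lambda_\ell\ge2^{\ell-1}$ to $V$, while it costs $2^\ell$. The fine updates cost at most $2V$ in total, which has expectation at most $m$. ∎

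### Proof of Theorem 1

*Correctness.* The expected number of fine steps is at most $2\eta m2^{-L}\le\rho\ln n/100$. By Markov's inequality, preprocessing gives up with probability at most $0.01$.

By Lemma 2, the guided path exceeds the budget with probability at most $0.01$. An index drawn from $\mu_\tau$ has expected suboptimality at most $102\eta$, so it fails to be $\epsilon/2$-optimal with probability at most $0.021$.

If none of these events occurs, the query reaches the guided path's node at depth $\tau-1$ and collects an $\epsilon/2$-optimal index. Median Elimination fails with probability at most $0.01$. The total failure probability is below $0.1$.

*Query time.* The query branches only at fine steps. It therefore visits at most $2^{\rho\ln n}\le n^\rho$ nodes at each depth, and spends constant time at each. The final selection takes time $O(n^\rho/\epsilon^2)$. The total is $O(n^\rho m)$.

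*Preprocessing.* Fix a depth and a choice of which fine steps to skip. There are at most $n^\rho$ such choices. The steps whose updates are taken satisfy $\sum_t2^{\ell_t}\le B$, so Lemma 1 bounds the number of corresponding nodes by

$$\prod_t\exp(8d\,2^{\ell_t})\le e^{8dB}.$$

Hence the tree has at most $mn^\rho e^{8dB}$ nodes. Every net that is constructed has at most $e^{8dB}$ members, so a node can be processed in time $O(|\Sigma|\,n\,e^{8dB})$. Finally,

$$B=O\big((\epsilon^{-2}+\epsilon^{-1}L)\ln n\big)=O\big((\epsilon^{-2}+\epsilon^{-1}\log(1/\rho))\ln n\big).$$

This gives the stated bound. ∎

### Proof of Corollary 1

Choose $\sigma$ so that ChainIndex with $\rho=1/2$ preprocesses $g$ vectors in time $O(|\Sigma|g^\sigma)$. Split the data into $\lceil n/g\rceil$ groups of size $g$, padding with duplicates, and index each group.

At query time, pool the collected indices and run Median Elimination once. Only the group containing $i^*$ needs to succeed. The time is $O((n/g)\,g^{1/2}\epsilon^{-2}\log g)$, which proves part 1.

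For part 2, let phase $k$ consist of queries $2^k,\dots,2^{k+1}-1$. Put

$$G_k=\min\{n,(1+2^k/|\Sigma|)^{1/\sigma}\}.$$

If $G_k<2$, use Median Elimination on all the vectors. Otherwise, rebuild the index with $g=\lfloor G_k\rfloor$. In that case $|\Sigma|\le2^k$ and $|\Sigma|g^\sigma\le2^{k+1}$, so rebuilding costs $O(2^kn/g)$.

In either case, phase $k$ costs $O(2^kn\epsilon^{-2}G_k^{-1/3})$. Since $G_{k+1}\le2G_k$, these bounds grow geometrically, and the last phase dominates. ∎

### Proof of Corollary 2

Let $\Sigma=[N]\times\{+,-\}$, and define $f(v,(j,+))=v^{(j)}$ and $f(v,(j,-))=1-v^{(j)}$ on the stored vectors. A union of two families of VC dimension at most $d$ has VC dimension at most $2d+1$. So $f$ has dimension $O(d)$.

Represent item $i$ by $N'=O(\epsilon^{-2}\log n)$ copies of the symbol $v_i$. Given $q\ne0$, form a query of $N'$ independent symbols $(j,\operatorname{sign}q^{(j)})$, choosing $j$ with probability $|q^{(j)}|/\|q\|_1$.

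The expected score of item $i$ is $q^Tv_i/\|q\|_1$ plus a constant that does not depend on $i$. By Hoeffding's inequality, all scores are within $\epsilon/4$ of their expectations with probability at least $0.99$. Now apply Theorem 1 with error $\epsilon/2$. ∎

### Proof of Theorem 2

Part 1 follows from Theorem 1. For part 2, we use the following protocol.

**Fact 2 (Rubinstein 2018).** *For $2\le T\le D$, set disjointness on $[D]$ has a polynomial-time protocol of this form. Merlin sends Alice $O(D\log T/T)$ bits. Alice and Bob then toss $O(\log D)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise, she accepts each message of Merlin with probability at most $1/2$.*

Since $f$ takes finitely many values and has infinite dimension, there are $\theta\ge0$ and $\Gamma>0$ with the following property. For every $K$, there are $x_1,\dots,x_K\in X$ such that each $E\subseteq[K]$ has a symbol $y_E$ with

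$$f(x_k,y_E)\ge\theta+\Gamma\ \text{ for }k\in E,\qquad f(x_k,y_E)\le\theta\ \text{ for }k\notin E.$$

Let $C,\gamma$ witness indexability at $\epsilon=\Gamma/2$. Given $c$, put $D=c\log n$. Choose a constant $T$ so large that Merlin has at most $n^{\gamma/2}$ messages.

Repeat the verification a constant number of times, keeping Merlin's message fixed, to reduce the soundness error to $\Gamma/3$. There are now $N=D^{O(1)}$ coin strings, and Bob has a constant number $K$ of possible messages. Let $\Sigma=\{y_E:E\subseteq[K]\}$.

Treat each stored set as Bob's input. Coordinate $j$ of its vector is $x_k$, where $k$ is his message on coin string $j$.

Treat the query set as Alice's input, and issue one MSS query for each message of Merlin. Coordinate $j$ of that query is $y_E$, where $E$ is the set of Bob's messages that she accepts on coin string $j$.

A stored set that meets the query always has score at most $\theta+\Gamma/3$. A disjoint set has score at least $\theta+\Gamma$ for some message of Merlin. For that message, every $\epsilon$-optimal answer is a disjoint set. We check each returned set directly. This gives preprocessing time $O_c(n^{C+1})$ and query time $O_c(n^{1-\gamma/3})$, so we take $C'=C+1$ and $\gamma'=\gamma/3$.

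Finally, consider Orthogonal Vectors on two lists of $n$ vectors in dimension $c\log n$. Index one list in groups of size $n^{1/(2C')}$. Query every group with every vector of the other list. This takes time $O_c(n^{3/2}+n^{2-\gamma'/(2C')})$. The exponent is below $2$ and independent of $c$, which refutes SETH by the reduction of Williams (2005). ∎

### Proof of Lemma 3

Draw $v_1,\dots,v_n$ independently from $P_X^N$, and draw $I$ uniformly from $[n]$. Generate $q$ from $v_I$ by applying $P(y\mid x)$ independently in each coordinate. By Hoeffding's inequality, with probability $1-o(1)$, the index $I$ is the only $\epsilon$-optimal one. So a visited node must list $I$ with probability at least $1/2-o(1)$.

In particular, $\sigma\ge1$. This settles the case $\kappa>1$. Assume now that $\kappa\le1$, and put $b=1-a\kappa\in(0,1)$.

*A rectangle inequality.* We use the entropy form of hypercontractivity (Nair 2014). Let $T$ be any joint distribution, and put $\phi=\phi_{T_Y}$. The chain rule and convexity give

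$$\mathrm{KL}(T\|P)\ge\mathrm{KL}(T_Y\|P_Y)+\mathrm{KL}(T_X\|\phi P_X).$$

The last term equals $\mathrm{KL}(T_X\|P_X)-\mathbb E_{T_X}\ln\phi$. The Gibbs variational inequality gives

$$\alpha\,\mathbb E_{T_X}\ln\phi\le\mathrm{KL}(T_X\|P_X)+\ln\mathbb E_{P_X}\phi^\alpha .$$

Combining these with (1), we get

$$\mathrm{KL}(T\|P)\ge a\,\mathrm{KL}(T_X\|P_X)+b\,\mathrm{KL}(T_Y\|P_Y).$$

For positive functions $F(x)$ and $G(y)$, take $T$ proportional to $PF^aG^b$. Applying the variational inequality to each marginal,

$$\ln\mathbb E_PF^aG^b=a\,\mathbb E_T\ln F+b\,\mathbb E_T\ln G-\mathrm{KL}(T\|P)\le a\ln\mathbb E_{P_X}F+b\ln\mathbb E_{P_Y}G.$$

This extends to nonnegative functions by continuity. It extends to $P^N$ by integrating one coordinate at a time. Writing $\nu=P_Y^N$, we obtain, for all sets $E$ and $A$,

$$P^N(E\times A)\le P_X^N(E)^a\,\nu(A)^b.\tag{5}$$

*Heavy vectors.* Call $v$ **heavy** for $A$ if

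$$\mathbb P[q\in A\mid v_I=v]>n^{1-a}\nu(A)^b .$$

Applying (5) to the set of heavy vectors shows that this set has probability at most $1/n$.

We may assume that $h$ is an integer tending to infinity. For a fixed $A$, the probability that at least $h$ data vectors are heavy is at most $1/h!$. Since $2^h/h!\to0$, with probability $1-o(1)$ every $A\in\mathcal A$ has fewer than $h$ heavy data vectors. Fix such data, together with the tree built from them.

*Counting successes.* For a node $z$, let $J_z$ consist of the indices that are not heavy for $A_z$, but are either listed at $z$ or heavy for one of its children. Then $|J_z|\le2h^2$.

No vector is heavy for the root. Suppose a visited node lists $I$. On the path from the root to that node, let $z$ be the last node for which $v_I$ is not heavy. Then $I\in J_z$ and $q\in A_z$. The probability of success is therefore at most

$$\sum_z\frac{|J_z|}{n}\,n^{1-a}\nu(A_z)^b\le2h^2n^{-a}\sum_z\nu(A_z)^b\le n^{-a+(1-b)\sigma+b\rho+o(1)} .$$

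The last step uses Hölder's inequality and $\sum_z\nu(A_z)\le n^{\rho+o(1)}$. It follows that

$$a\le(1-b)\sigma+b\rho\le a\kappa\sigma+\rho,$$

which is the claim. ∎

### Proof of Theorem 3(a)

Let $k=\lfloor d/2\rfloor$. Label $2k$ shattered points by pairs $(c,\xi)\in[k]\times\{\pm1\}$. For each $y\in\{\pm1\}^k$, choose a query symbol with $f((c,\xi),y)=\mathbf 1[y_c=\xi]$.

Under $P$, the symbol $y$ is uniform and

$$P\big((c,\xi)\mid y\big)=\frac{1+3\epsilon\,\xi y_c}{2k}.$$

The gap in Lemma 3 is $3\epsilon/2$.

Put $m_c=\mathbb E_Qy_c$, so that $\phi_Q(c,\xi)=1+3\epsilon\,\xi m_c$. Superadditivity of divergence from a product measure and Pinsker's inequality give $\sum_cm_c^2\le2\,\mathrm{KL}(Q\|P_Y)$.

Take $\alpha=\lceil2/(1-\rho)\rceil$. Odd powers cancel in the binomial expansion, so

$$\mathbb E_{P_X}\phi_Q^\alpha\le1+2^{\alpha-1}\frac{9\epsilon^2}{k}\sum_cm_c^2\le1+\frac{9\cdot2^\alpha\epsilon^2}{k}\,\mathrm{KL}(Q\|P_Y).$$

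Thus (1) holds with $\kappa=9\cdot2^\alpha\epsilon^2/k$. Also $a\ge(1+\rho)/2$. Lemma 3 gives

$$\sigma\ge\frac{(1-\rho)\,k}{18\cdot2^\alpha\epsilon^2}.$$

Since $k\ge d/3$, the claim follows. ∎

### Proof of Theorem 3(b)

We construct a predicate that spreads its information over $H$ scales and still has dimension at most two.

*The predicate.* Fix $H\ge2$. For $\ell\in[H]$, let $K_\ell$ be the field with $2^{H^2(H+1)^{\ell-1}}$ elements. A query symbol is $y=(s_1,\dots,s_H)$, where $s_\ell\in K_\ell^H$.

The prefix $s_{<\ell}$ has $H^2((H+1)^{\ell-1}-1)$ bits. So a fixed injection encodes it as an element $M_\ell\in K_\ell$. Define the lines

$$g_{\ell,t}(z)=M_\ell+s_{\ell,t}\,z,\qquad t\in[H].$$

For each $\ell$, choose distinct points $z_{\ell,u}\in K_\ell\setminus\{0,1\}$, indexed by $u\in[H]^H$. Set

$$\psi_{\ell,u}(y)=\Big(\big(g_{j,u_j}(1)\big)_{j<\ell},\ \big(g_{\ell,t}(z_{\ell,u})\big)_{t\in[H]}\Big).$$

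This value depends only on $s_{\le\ell}$. Its range has at least $16$ elements, and at most $\Lambda=2^{(H+1)^{H+2}}$.

A data symbol is a triple $x=(\ell,u,\zeta)$ with $\zeta$ in this range. Put $f(x,y)=1$ exactly when $\psi_{\ell,u}(y)=\zeta$.

*Its dimension.* Take distinct data symbols $x,x',x''$ with scales $\ell\le\ell'\le\ell''$, and suppose $f(x',y)=f(x'',y)=1$. We claim that this determines $s_{\le\ell'}$.

- If $\ell'=\ell''$, the two symbols must have different $u$. They give two points on every line at scale $\ell'$, and so determine $M_{\ell'}$ and $s_{\ell'}$.
- If $\ell'<\ell''$, then $x''$ gives one line at scale $\ell'$ evaluated at $1$, and $x'$ gives the same line at another point. This determines $M_{\ell'}$. The values in $x'$ then determine $s_{\ell'}$, because their evaluation point is nonzero.

In both cases $f(x,y)$ is determined. So no three symbols are shattered.

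*Its information contraction.* For a random variable $Z$ on a finite set, let $D(Z)$ be its divergence from the uniform distribution. Let $D(Z\mid Z')$ be the expected conditional divergence. For any law of $y$, put $D_j=D(s_j\mid s_{<j})$, so that $\sum_jD_j=D(y)$.

Given $s_{<j}$, evaluating $g_{j,t}$ at a nonzero point is a bijective function of $s_{j,t}$. Apply the chain rule to the components of $\psi_{\ell,u}(y)$, in order of scale. Conditioning on the whole prefix $s_{<j}$ can only increase the term at scale $j$. Therefore

$$D(\psi_{\ell,u}(y))\le\sum_{j<\ell}D(s_{j,u_j}\mid s_{<j})+D_\ell .$$

Superadditivity gives $\sum_tD(s_{j,t}\mid s_{<j})\le D_j$. Averaging over uniform $\ell$ and $u$, we obtain

$$\mathbb E_{\ell,u}\,D(\psi_{\ell,u}(y))\le\frac2H\,D(y).\tag{6}$$

In particular, $\psi_{\ell,u}(y)$ is uniform when $y$ is uniform.

*The hard distribution.* Take $k=\lfloor d/2\rfloor$ copies of the construction. A query symbol is now $(y_1,\dots,y_k)$. A data symbol $(c,\ell,u,\zeta)$ tests whether $\psi_{\ell,u}(y_c)=\zeta$. A shattered set has at most two symbols with any given $c$, so the dimension is at most $d$.

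Under $P$, the query symbol and $(c,\ell,u)$ are independent and uniform. With probability $2\epsilon$, set $\zeta=\psi_{\ell,u}(y_c)$. Otherwise, draw $\zeta$ uniformly. The gap in Lemma 3 is at least $2\epsilon(1-1/16)>\epsilon$.

Convexity, inequality (6), and superadditivity over the copies give

$$\mathbb E_{P_X}[\phi_Q\ln\phi_Q]\le\frac{4\epsilon}{kH}\,\mathrm{KL}(Q\|P_Y).$$

Let $\alpha=1+(H+1)^{-(H+2)}$, so that $\Lambda^{\alpha-1}=2$. For $0\le x\le\Lambda$,

$$x^\alpha-1-\alpha(x-1)\le4(\alpha-1)(x\ln x-x+1).$$

Indeed, both sides vanish to first order at $x=1$, and their second derivatives satisfy the same inequality. Since $\phi_Q\le\Lambda$ and $\mathbb E_{P_X}\phi_Q=1$, condition (1) holds with $\kappa=16\epsilon/(kH)$.

*Choosing the number of scales.* Let $H$ be the largest integer with $4(H+1)^{H+2}\le1/\rho$. Then $H\ge2$, $a\ge2\rho$, and

$$H=\Omega\Big(\frac{\log(1/\rho)}{\log\log(1/\rho)}\Big).$$

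Lemma 3 gives $\sigma\ge kH/(32\epsilon)$.

To obtain one predicate for all $\rho$, take the disjoint union of these constructions over $H$, with $f=0$ between different components. A shattered set must lie within one component, so the dimension remains at most $d$. ∎
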